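# Uniqueness of the Link between Score Matching and Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher divergence, integrated over the scale space of Gaussian smoothings, gives the Kullback-Leibler (KL) divergence. This identity is the reason that learning to denoise amounts to learning a distribution. We determine which other training objectives have such a guarantee. For a general diffusion kernel, any coordinatewise proper loss and any weighting of the noise levels, we prove a dichotomy. Either the objective dominates a fixed multiple of the derivative of the KL divergence at almost every noise level, or in high dimensions it can be arbitrarily small between almost disjoint distributions. For Gaussian noise, every objective of this kind that bounds the KL divergence is therefore score matching plus a nonnegative remainder. A version of the necessity statement also holds for non-separable losses that change with the dimension. As applications, we show that the guarantee fails for every non-quadratic convex denoising loss, and for squared-error denoising of Laplace, logistic or Student noise. For the absolute, Huber and related losses it fails by more than any power of the dimension.

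## 1 Introduction

Many high dimensional models are trained without evaluating their likelihood. Score matching [Hyv05] is the main example. Lyu [Lyu09] showed that its objective is the derivative of the KL divergence along Gaussian smoothing. In integrated form [Ver10, SDME21], this says that a model which denoises well at all noise levels is close to the data in KL divergence, with a constant that does not depend on the dimension. The convergence theory of diffusion models rests on the same principle [CCL+23].

Lyu also generalized score matching to other linear operators, and asked whether other diffusion kernels would link these to maximum likelihood. It is now known that a Markov noising process has its own objective with such a link [BSD+24, LME24]. Many other objectives are in use as well. They reweight the noise levels [KG23], replace the squared error with a robust loss [CZZ+21], or change the noise. The known results give sufficient conditions for a guarantee. They do not say whether an objective outside their scope lacks one, or only needs a different proof or a better sampler.

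This paper has two goals. The first is a necessary and sufficient condition. Theorem 1 computes the best constant with which a coordinatewise objective bounds the KL divergence in all dimensions. It shows that a deficit at one noise level cannot be made up at any other, and that when the constant is zero, even the total variation distance is uncontrolled. The second goal is to decide this condition for the usual alternative losses and kernels. For squared-error denoising of the standard non-Gaussian noises, and for exact identities on discrete data, this answers Lyu's question in the negative.

Section 2 gives the background and defines the class of objectives. Section 3 proves the main theorem. Section 4 treats other losses and Section 5 other kernels. Section 6 concludes with open problems.

## 2 Background

Let $p_t$ and $q_t$ be the laws of $\vec y=\vec x+\sqrt t\,\vec w$, where $\vec w$ is white Gaussian noise and $\vec x$ has law $p$ or $q$. With the Fisher divergence $D_F(p\|q)=\int p\,|\nabla\log(p/q)|^2$, the identity of [Lyu09, Ver10] reads

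$$D_{KL}(p\|q)=\frac12\int_0^\infty D_F(p_t\|q_t)\,dt=\int_0^\infty E_p\big|E_p[\vec x|\vec y]-E_q[\vec x|\vec y]\big|^2\,\frac{dt}{2t^2}.\tag{1}$$

The last expression involves three choices: a kernel, a loss and a weighting. We let all three vary.

Each coordinate takes values in a set $\mathcal X$ with at least two points. A coordinate may be a pixel, a token or a whole patch. For finite $A\subset\mathcal X$, let $\Delta_A$ be the set of strictly positive probability vectors on $A$. The distributions $p,q$ that we compare are strictly positive on $A^d$ for some finite $A$. This restriction only strengthens the negative results. Capital letters $P,Q$ denote laws of one coordinate.

### 2.1 Scale spaces

**Definition 1.** *A scale space is a family of Markov kernels $K_t$, $t\ge0$, defined on $\mathcal X$, with $K_0$ the identity, such that:*

- *for $s<t$, $K_t$ is $K_s$ followed by another kernel;*
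- *for $t>0$, $K_t(x,\cdot)$ has a density $k_t(x,\cdot)$ with respect to a fixed measure, and $t\mapsto k_t(x,\cdot)$ is continuously differentiable in $L^1$;*
- *for $x\ne x'$, the total variation distance between $K_t(x,\cdot)$ and $K_t(x',\cdot)$ tends to $1$ as $t\to0$ and to $0$ as $t\to\infty$.*

Gaussian noise, masking and irreducible continuous-time chains on a finite set are examples. The kernel acts independently on each coordinate of $\vec x$ and produces $\vec y$, with law $p_t$. We write $P_t=PK_t$ and

$$\kappa_t(P,Q)=-\frac{d}{dt}D_{KL}(P_t\|Q_t)\ge0 .$$

For Gaussian noise, $\kappa_t(P,Q)=\frac12D_F(P_t\|Q_t)$.

### 2.2 Objectives

A *regret* on $\Delta_A$ is a nonnegative function of the form

$$\rho(P,Q)=\sum_xP(x)\,[\lambda(x,Q)-\lambda(x,P)],$$

with $\lambda$ real-valued. In other words, $\lambda$ is a proper loss, so that $\rho$ can be minimized over $Q$ using samples from $P$.

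For fixed $U\in\Delta_A$, the function $G=\rho(\cdot,U)$ is a maximum of linear functions. Hence it is convex and continuous on $\Delta_A$. Moreover, $\rho(\cdot,Q)$ is $G$ minus an affine function that supports $G$ at $Q$. So if a random $\Pi\in\Delta_A$ takes finitely many values and has mean $\bar\Pi$, then

$$E\,\rho(\Pi,\bar\Pi)=E\,G(\Pi)-G(\bar\Pi).\tag{2}$$

Let $\vec y^{\setminus i}$ be $\vec y$ without its $i$th coordinate. Let $p^{i,t}\in\Delta_A$ be the conditional law of $x_i$ given $\vec y^{\setminus i}$ at noise level $t$, when $\vec x\sim p$.

**Definition 2.** *An objective consists of a $\sigma$-finite measure $m$ on $[0,\infty)$ and, for each finite $A$, a measurable family of regrets $\rho_t$ with $\int\rho_t(P,Q)\,m(dt)<\infty$ for all $P,Q\in\Delta_A$. Its value in dimension $d$ is*

$$\mathcal O(p\|q)=\sum_{i=1}^d\int E_p\,\rho_t\big(p^{i,t},q^{i,t}\big)\,m(dt).$$

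*We write $w(t)$ for the density of the absolutely continuous part of $m$.*

Only conditional laws of single coordinates appear, so normalizing constants cancel. The definition covers the following methods.

**Denoising.** Given a loss $\ell(x,a)$, let $\delta_Q$ be a Bayes rule for the prior $Q$, and put $\lambda_t(x,Q)=\int\ell(x,\delta_Q(y))K_t(x,dy)$. Then $\mathcal O(p\|q)$ is the weighted excess risk, on data from $p$, of the denoiser that is optimal for $q$.

**Generalized score matching.** Let a linear operator $\mathcal L$ act on each coordinate in turn, and let $\rho_t(P,Q)=\int P_t\,|\mathcal LP_t/P_t-\mathcal LQ_t/Q_t|^2$. This gives the generalized Fisher divergences of [Lyu09], including those of the gradient, marginalization and posterior mean operators.

**Methods without noise.** A point mass $m$ at $t=0$ gives pseudo-likelihood and ratio matching.

## 3 Objectives That Control the Likelihood

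Given an objective, let $c_*$ be the largest $c\ge0$ such that, for every finite $A$ and Lebesgue almost every $t$,

$$w(t)\,\rho_t(P,Q)\ \ge\ c\,\kappa_t(P,Q)\qquad\text{for all }P,Q\in\Delta_A.\tag{3}$$

This condition involves one coordinate and one noise level at a time. It nevertheless determines the guarantee that the objective has across all dimensions.

**Theorem 1.** *For every scale space and every objective, the following hold.*

*(i) In every dimension, $\mathcal O(p\|q)\ge c_*D_{KL}(p\|q)$.*

*(ii) For every $c>c_*$, integer $N\ge2$ and $\varepsilon>0$, there are a dimension $d$, distributions $p_1,\dots,p_N$, and disjoint sets $E_k$ with $p_k(E_k)\ge1-\varepsilon$, such that $q=\frac1N\sum_kp_k$ satisfies*

$$\frac1N\sum_{k=1}^N\mathcal O(p_k\|q)\le c\log N .$$

*Consequently $c_*$ is the infimum of $\mathcal O(p\|q)/D_{KL}(p\|q)$ over all dimensions and all $p\neq q$. If $c_*=0$, there are pairs with $\mathcal O(p\|q)$ arbitrarily small and total variation distance arbitrarily close to $1$.*

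The proof uses three lemmas, which are proved in the Appendix. The first extends (1) to other kernels. Versions of it are known in generative modeling [BSD+24], and in coding theory as the area theorem [MMRU09].

**Lemma 1.** *Each $\kappa_t$ is a regret whose function $G$ is differentiable, and*

$$D_{KL}(p\|q)=\sum_{i=1}^d\int_0^\infty E_p\,\kappa_t\big(p^{i,t},q^{i,t}\big)\,dt .$$

We call the right side the *canonical objective*. For $P^0,P^1\in\Delta_A$ with midpoint $\bar P$, define

$$j(t)=\tfrac12\sum_{z=0,1}\rho_t(P^z,\bar P),\qquad I(t)=\tfrac12\sum_{z=0,1}D_{KL}(P^z_t\|\bar P_t).$$

Thus $I(t)$ is the mutual information between a fair bit $z$ and a noisy sample from $P^z$. It is nonincreasing in $t$.

**Lemma 2.** *If $c>c_*$, there are $P^0,P^1$ and $0<a<b<\infty$ with*

$$\int_{[a,b]}j\,dm<c\,\big(I(a)-I(b)\big).$$

For $\vec z\in\{0,1\}^d$, write $P^{\vec z}=\bigotimes_iP^{z_i}$. Draw independent uniform codewords $\vec z^{\,1},\vec z^{\,2},\dots$, and let

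$$\mu_M=\frac1M\sum_{u=1}^MP^{\vec z^{\,u}}.$$

Observe $n$ fixed coordinates of a sample from $\mu_M$ at noise level $t$, and let $\omega_u$ be the posterior probability of component $u$. Put $\eta=E\sum_u\omega_u^2$, where the expectation includes the codewords. This is the probability that a guess drawn from the posterior is correct. The next lemma is the channel coding theorem with its strong converse.

**Lemma 3.** *For each $\delta>0$ there is $\gamma>0$, independent of $t$, $n$ and $M$, such that*

- *$\eta\ge1-2e^{-\gamma n}$ if $\log M\le n(I(t)-\delta)$;*
- *$\eta\le2e^{-\gamma n}$ if $\log M\ge n(I(t)+\delta)$.*

*Proof.* [Theorem 1] Part (i) follows by applying (3) to $p^{i,t},q^{i,t}$ and using Lemma 1.

For part (ii), we compare a code with a subcode. At low noise both can be decoded, and at high noise both look like $\bar P^{\otimes d}$. The objective can therefore distinguish them only in a band of noise levels that we are free to choose.

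Take $P^0,P^1,a,b$ from Lemma 2. Choose $c'\in(0,c)$ and rates with

$$I(b)<R_0<R_1<I(a),\qquad\int_{[a,b]}j\,dm<c'(R_1-R_0).\tag{4}$$

Let $g_t(\pi)=\rho_t\big((1-\pi)P^0+\pi P^1,\bar P\big)$. This function is nonnegative, convex and continuous on $[0,1]$. It satisfies $g_t(\frac12)=0$ and $\frac12(g_t(0)+g_t(1))=j(t)$.

Under $\mu_M$, the conditional law of $x_i$ given $\vec y^{\setminus i}$ is $(1-\pi)P^0+\pi P^1$, where $\pi=\sum_u\omega_uz^u_i$ and $\omega$ is computed from the other $d-1$ coordinates. The bits $z_i^u$ are independent, fair and independent of $\omega$. Hence $\pi$ is symmetric about $\frac12$, and

$$E\big(\pi-\tfrac12\big)^2=\eta/4.\tag{5}$$

Put $\phi_t(M)=E\,g_t(\pi)$, which does not depend on $i$. By convexity,

$$0\le\phi_t(M)\le j(t).\tag{6}$$

Split a code of size $NM$ into $N$ consecutive subcodes of size $M$. Let $p_1,\dots,p_N$ be their mixtures, so that $q=\mu_{NM}$ is their average. Given $\vec y^{\setminus i}$, the posterior mean over $k$ of $p_k^{i,t}$ is $q^{i,t}$. Applying (2) conditionally and averaging over the code gives

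$$E\,\frac1N\sum_k\mathcal O(p_k\|q)=d\int\big[\phi_t(M)-\phi_t(NM)\big]\,m(dt).\tag{7}$$

Now set $M_r=N^r\lceil e^{dR_0}\rceil$ for $0\le r\le S$, where $S=\lfloor d(R_1-R_0)/\log N\rfloor$. The sum of (7) over $M=M_0,\dots,M_{S-1}$ is

$$d\int\big[\phi_t(M_0)-\phi_t(M_S)\big]\,m(dt).\tag{8}$$

Let $d\to\infty$ with $t$ fixed.

- If $t<a$, then $I(t)>R_1$, so $\eta\to1$ for both $M_0$ and $M_S$. By (5) and symmetry, $\pi$ converges in law to a fair bit. Both values of $\phi_t$ tend to $j(t)$.
- If $t>b$, then $I(t)<R_0$, so $\eta\to0$ for both sizes. Then $\pi\to\frac12$ in probability, and both values of $\phi_t$ tend to $0$.

By (6) and dominated convergence, (8) is at most $d\big(\int_{[a,b]}j\,dm+o(1)\big)$. By (4), for all large $d$ one of the $S$ terms (7) is at most $c'\log N$.

Fix that term. By Markov's inequality, $\frac1N\sum_k\mathcal O(p_k\|q)\le c\log N$ with probability at least $1-c'/c$ over the code. Also $R_1<I(0)$, so by Lemma 3 at $t=0$, the index $k$ can be guessed from $\vec x$ with expected error tending to zero. For large $d$, some code therefore satisfies the bound and has guessing error at most $\varepsilon/N$. The decision regions of the best guess are the sets $E_k$. This proves (ii).

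Finally, $q(E_k)\le1/N+\varepsilon$ for every $k$. So the total variation distance between $p_k$ and $q$ is at least $1-1/N-2\varepsilon$. By data processing, $D_{KL}(p_k\|q)\ge\log N-o(1)$ as $\varepsilon\to0$. Some $k$ has $\mathcal O(p_k\|q)\le c\log N$, and both consequences follow. □

Theorem 1 has several implications.

1. **Minimality.** If $\mathcal O\ge D_{KL}$ in all dimensions, then $c_*\ge1$, and $w\rho_t-\kappa_t$ is itself a regret for almost every $t$. So $\mathcal O$ is the canonical objective plus another objective. For Gaussian noise, every such bound is score matching plus a nonnegative remainder, at almost every noise level separately.

2. **Uniqueness.** If $\mathcal O=D_{KL}$ in all dimensions, the remainder integrates to zero for $d=1$. Hence for each $P,Q$ we have $w\rho_t=\kappa_t$ almost everywhere, and the singular part of $m$ contributes nothing. Thus (1) is the only identity of its kind in the Gaussian scale space.

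3. **There is no weaker dimension-free guarantee.** Suppose that, in all dimensions, $\mathcal O<\delta$ forces the total variation distance below $0.99$. Then $c_*>0$, so $\mathcal O$ already bounds the KL divergence linearly.

4. **The weighting is constrained.** For Gaussian noise and squared error, $c_*=\operatorname{ess\,inf}2t^2w(t)$. The weight must therefore be at least a multiple of the likelihood weighting of [SDME21]. For every kernel and loss, a fixed finite set of noise levels gives $c_*=0$.

5. **The remainder can be nonzero.** For data in $[-1,1]$, apply the logarithmic loss to the posterior of $x_i$, with $w(t)=t^{-2}$. Pinsker's inequality gives $c_*\ge1$.

### 3.1 Losses that are not coordinatewise

The need to dominate the canonical objective on every band of noise levels does not depend on separability. Fix $A$. For each $d$, allow any finite set $\mathcal A_d$ of outputs, any measurable losses $\ell_{d,t}(\vec x,\vec y,\alpha)\in[0,1]$ for $\alpha\in\mathcal A_d$, and any finite measure $m_d$. Let $\mathcal O_d^J(p\|q)$ be the excess risk under $p$ of a Bayes rule for $q$, integrated against $m_d$ over $t\in J$.

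We assume only that $\log|\mathcal A_d|$ and the total mass of $m_d$ are $e^{o(d)}$. This includes any bounded perceptual loss on outputs with polynomially many bits.

**Theorem 2.** *If $\mathcal O_d^{[0,\infty)}\ge c\,D_{KL}$ on $A^d$ for every $d$, where $c>0$, then for all $P^0,P^1\in\Delta_A$ and $0<a<b<\infty$,*

$$\liminf_{d\to\infty}\frac1d\,E_{\vec z}\,\mathcal O_d^{[a,b]}\big(P^{\vec z}\,\|\,\bar P^{\otimes d}\big)\ \ge\ c\,\big(I(a)-I(b)\big),$$

*where $\vec z$ is uniform.*

For the canonical objective, the normalized expectation on the left equals $I(a)-I(b)$ exactly.

*Proof.* We may assume $I(b)<I(a)$, and choose $I(b)<R<R_0<R_1<I(a)$. Let $B_t(M)$ be the expected Bayes risk of $\mu_M$, and $B_t(\infty)$ the Bayes risk of $\bar P^{\otimes d}$. Bayes risk is concave, so $B_t(1)\le B_t(M)\le B_t(\infty)$.

Take $M=\lceil e^{dR_0}\rceil$ and $N=\lfloor e^{d(R_1-R_0)}\rfloor$, and split $q=\mu_{NM}$ into $p_1,\dots,p_N$ as above. The average of $D_{KL}(p_k\|q)$ is the mutual information between $k$ and $\vec x$. By Lemma 3 and Fano's inequality, its expectation is $(1-o(1))\log N$. The hypothesis gives

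$$\int\big[B_t(NM)-B_t(M)\big]\,m_d(dt)\ge c\,d\,(R_1-R_0)-o(d).\tag{9}$$

We show that outside $[a,b]$ the integrand is bounded by an exponentially small quantity, uniformly in $t$.

For $t<a$, guess the component and use its Bayes rule. Lemma 3 gives $B_t(NM)\le B_t(1)+2e^{-\gamma d}$.

For $t>b$, let $L_u$ be the density of $P^{\vec z^{\,u}}_t$ relative to $\bar P_t^{\otimes d}$. Let $h_u(\alpha)\in[0,1]$ be the conditional expected loss given $\vec z^{\,u}$ and $\vec y$. With $\vec y\sim\bar P_t^{\otimes d}$ independent of the code,

$$B_t(M)=E\min_\alpha\frac1M\sum_uL_uh_u(\alpha),\qquad B_t(\infty)=E\min_\alpha E\big[L_1h_1(\alpha)\,\big|\,\vec y\big].$$

Put $V_u(\alpha)=L_uh_u(\alpha)\mathbf 1\{L_u\le e^{dR}\}$. The truncation lowers the second expression by at most $E[L_1;L_1>e^{dR}]$. This is the probability that $L_1>e^{dR}$ when $\vec y$ comes from component $1$, which is exponentially small by Hoeffding's inequality, as in the proof of Lemma 3.

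Given $\vec y$, the $V_u(\alpha)$ are independent over $u$ and nonnegative, with second moment at most $e^{dR}$. Their lower tails are therefore sub-Gaussian with variance parameter $e^{dR}$. By the maximal inequality, the expected minimum of their averages falls short of the minimum of their means by at most $(2e^{dR}\log|\mathcal A_d|/M)^{1/2}$. Hence $B_t(\infty)-B_t(M)$ is exponentially small.

On $[a,b]$, the integrand in (9) is at most $B_t(\infty)-B_t(1)$, which is the expected excess risk appearing in the theorem. Let $d\to\infty$, and then let $R_0\downarrow I(b)$ and $R_1\uparrow I(a)$. □

## 4 Other Losses

In this section the noise is Gaussian, $\mathcal X=\mathbb R$, and the denoising loss is $\sum_i\ell(x_i-a_i)$. We assume that $\ell$ is convex and tends to infinity at $\pm\infty$, and we write $\psi=\ell'$ where the derivative exists. For data in a finite set $A$, all Bayes estimates lie in a bounded interval.

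**Theorem 3.** *Suppose that $\int_1^\infty w(t)\,dt<\infty$. Then $c_*>0$ if and only if $\ell$ is a quadratic polynomial and $\operatorname{ess\,inf}t^2w(t)>0$.*

The assumption holds for the likelihood weighting, and whenever $m$ has finite mass.

*Proof.* The quadratic case follows from (1) and (3). Suppose that $\ell$ is not quadratic. We construct two laws with the same optimal estimate and different means.

Take an interval $[\alpha,\beta]$ on which $\ell$ is not affine, and let $h$ be its chord. For small $\gamma>0$, the function $\ell(u)-h(u)+\gamma(u-\alpha)(\beta-u)$ has a minimizer $u_0$ in the interior of the interval. So for some subgradient at $u_0$, which we denote by $\psi(u_0)$,

$$\ell(u)\ge\ell(u_0)+\psi(u_0)(u-u_0)+\gamma(u-u_0)^2\quad\text{near }u_0.\tag{10}$$

Since $\psi$ is not affine, the function $x$ is not in the span of $1$ and $\psi$. Hence there is a finitely supported signed measure $\sigma$ that annihilates $1$ and $\psi$ but not $x$. Let $A$ contain its support, the point $u_0$, and points where $\psi$ has each sign. Choose $\bar P\in\Delta_A$ with $\sum_x\bar P(x)\psi(x)=0$, and let $P^0,P^1=\bar P\mp\varepsilon\sigma$ for a small $\varepsilon>0$.

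By (10) and convexity, for any law $\Pi$ on $A$ and all $a$ in a fixed interval $[-a_0,a_0]$,

$$\sum_x\Pi(x)[\ell(x-a)-\ell(x)]\ge-a\sum_x\Pi(x)\psi(x)+\gamma\,\Pi(u_0)a^2 .$$

If $\Pi$ is near $P^z$, the right side is positive at $a=\pm a_0$, so the left side is minimized inside the interval. The estimate $0$ then has excess risk at most $C\|\Pi-P^z\|_1^2$. Its excess risk is bounded, so with a larger $C$ this holds for all $\Pi$.

Apply this to the posterior under $P^z$. By Pinsker's inequality and the Gaussian capacity bound, $E\|\Pi-P^z\|_1^2\le\operatorname{Var}_{P^z}(x)/t$. Averaged over $z$, the Bayes rule of $\bar P$ is at least as good as the constant $0$. Hence $j(t)\le C/t$.

On the other hand, $E_{P^z}\sin(y/\sqrt t)=e^{-1/2}E_{P^z}[x]/\sqrt t+O(t^{-3/2})$. The two means differ, so Pinsker's inequality gives $I(t)\ge c_1/t$ for large $t$, with $c_1>0$. Integrating (3) over $t\ge T$,

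$$\frac{c_*c_1}{T}\le c_*I(T)\le\int_T^\infty wj\,dt\le\frac CT\int_T^\infty w\,dt .$$

Letting $T\to\infty$ gives $c_*=0$. □

One might still hope for a bound that loses a polynomial factor in $d$, perhaps after retuning the weights. For the common robust losses, this is impossible as well.

**Definition 3.** *The loss $\ell$ is* opaque *if either of the following holds.*

- *It is not differentiable at some point.*
- *It is smooth outside a finite set, and no finite sum $\sum_{j\ge1}r_j\,\ell^{(j)}$ with polynomial coefficients $r_j$ agrees outside that set with a nonzero polynomial.*

The following losses are opaque.

- **Absolute and quantile losses.** These are not differentiable.
- **Powers $|u|^\beta$, with $\beta>1$ not an even integer, and the pseudo-Huber loss $\sqrt{\delta^2+u^2}$.** Each sum in Definition 3 is a rational function times $\ell$, and $\ell$ is not rational.
- **Huber and log-cosh losses.** Each sum equals $\pm c\,r_1(u)+o(1)$ as $u\to\pm\infty$, for a constant $c>0$. Only the zero polynomial behaves in this way.

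**Theorem 4.** *Let $\ell$ be opaque and $k\ge1$. There are a finite set $A$ and constants $C,\gamma>0$ such that, for all large $d$, there exist*

- *at least $e^{\gamma\sqrt d}$ product distributions $p_u$ on $A^d$, and disjoint sets $E_u$ with $p_u(E_u)\ge1-Ce^{-\gamma\sqrt d}$;*
- *a single denoiser $D(\vec y,t)$ whose excess risk, summed over all coordinates, is at most $Cd^{-k}$ under every $p_u$ and at every noise level.*

*If $\ell$ is not differentiable, the bound $Cd^{-k}$ can be replaced by $Ce^{-\gamma\sqrt d}$.*

Any distribution computed from $D$ alone gives mass at most $e^{-\gamma\sqrt d}$ to some $E_u$. So no sampler, however expensive, can turn an excess risk this small into a guarantee on the distribution. The proof rests on a moment-matching lemma, which is proved in the Appendix.

**Lemma 4.** *For opaque $\ell$ and every $k$, there are $A$ and $P^0,P^1\in\Delta_A$ with different means such that $\rho_t(P^1,P^0)=O(t^{-k})$ as $t\to\infty$. If $\ell$ is not differentiable, one can achieve $O(e^{-ct})$ for some $c>0$.*

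*Proof.* [Theorem 4] Apply Lemma 4 with exponent $2k+2$. By the Gilbert-Varshamov bound, for large $d$ there are $\lceil e^{\gamma\sqrt d}\rceil$ words $\vec z^{\,u}$ at pairwise Hamming distance at least $d/4$. Let $p_u=P^{\vec z^{\,u}}$.

For $t\ge\sqrt d$, let $D$ apply the scalar Bayes rule of $P^0$ to each coordinate. Its excess risk is at most $d\,\rho_t(P^1,P^0)$.

For $t<\sqrt d$, let $D$ select the $p_u$ whose mean is nearest to $\vec y$, and apply the Bayes rule of that distribution. The squared distances between the means are at least a constant times $d$. The coordinates of $\vec y$ are independent and sub-Gaussian, with variance parameter $t+O(1)$. So for small $\gamma$, each wrong mean is preferred with probability at most $e^{-3\gamma\sqrt d}$. By a union bound the error probability is at most $2e^{-2\gamma\sqrt d}$, and an error costs $O(d)$.

After decreasing $\gamma$ if necessary, both ranges of $t$ give the stated bounds. The nearest-mean regions at $t=0$ are the sets $E_u$. □

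## 5 Other Diffusion Kernels

By Theorem 1, each kernel has exactly one objective equal to the KL divergence. We now ask whether the linear operators of [Lyu09] can play this role for other kernels.

**Discrete data.** Let $K_t=e^{tR}$, where $R$ is an irreducible rate matrix on a finite set. With a dot denoting the derivative in $t$,

$$\kappa_t(P,Q)=\sum_y\Big[\dot Q_t(y)\frac{P_t(y)}{Q_t(y)}-\dot P_t(y)\log\frac{P_t(y)}{Q_t(y)}\Big].$$

This is the score entropy of [LME24]. Since $K_t$ is invertible, the $Q_t(y)$ are independent linear forms in $Q$, and $\dot P_t\neq0$ unless $P$ is stationary. The logarithms therefore do not cancel, and $\kappa_t$ is not a rational function of $Q$.

A generalized Fisher divergence on a finite set is a rational function. Apply the uniqueness statement of Section 3 to a countable dense set of pairs $(P,Q)$. It follows that no choice of coordinatewise linear operators and weights gives an exact analogue of (1).

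**Posterior mean.** Let $y=x+t\xi$, where $\xi$ has a symmetric, absolutely continuous density $f$ with finite variance and $\int(1+|s|)|f'(s)|\,ds<\infty$. This is a scale space when $\xi$ is *self-decomposable*. That means that for each $b\in(0,1)$, $\xi$ has the law of $b\xi$ plus an independent variable. Such laws are infinitely divisible.

The Laplace and logistic laws, and Student's law with more than two degrees of freedom, are examples [SvH04]. None of them has a Gaussian component in its Lévy-Khintchine representation.

**Theorem 5.** *If $\xi$ is as above, self-decomposable and without a Gaussian component, then squared-error denoising has $c_*=0$ for every weighting.*

*Proof.* Suppose that $c_*>0$. Then at some level $t$ there is $c>0$ such that $\rho_t\ge c\,\kappa_t$ on all finite sets of rationals. By rescaling $\xi$, we may assume that this level is $t=1$.

Fix $u>0$ and a small $\varepsilon>0$. Let $Q$ be uniform on $\{j/n:|j|\le n^2\}$, and let $P\propto(1+\varepsilon\cos ux)\,Q$. Write $\hat f$ for the characteristic function of $\xi$, and put $g(y)=\varepsilon\hat f(u)\cos uy$.

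Both $f(s)$ and $sf(s)$ are integrable and of bounded variation, so the relevant Riemann sums converge. As $n\to\infty$, uniformly for $|y|\le n-\sqrt n$,

$$r(y):=\frac{P_1(y)}{Q_1(y)}=1+g(y)+o(1),$$

$$E_Q[\xi|y]=o(1),\qquad E_P[\xi|y]=-\frac{\varepsilon\hat f'(u)\sin uy}{1+g(y)}+o(1).$$

The squares of these conditional expectations are uniformly integrable, because $\xi$ has finite variance and $P/Q$ is bounded. Writing $\langle\cdot\rangle$ for the average over a period,

$$\rho_1(P,Q)\to\Big\langle\frac{\varepsilon^2\hat f'(u)^2\sin^2uy}{1+g}\Big\rangle=\tfrac12\varepsilon^2\hat f'(u)^2+O(\varepsilon^3).$$

The time derivative of the noise density at $t=1$ is $\dot f=-(sf)'\in L^1$. It is even, has integral zero, and has Fourier transform $u\hat f'(u)$. By (11) below,

$$\kappa_1(P,Q)=\int\dot f(s)\,\big[E_Q\,r(x+s)-E_P\log r(x+s)\big]\,ds .$$

The ratio $r$ is bounded away from $0$ and $\infty$. Dominated convergence gives

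$$\kappa_1(P,Q)\to-\varepsilon u\hat f'(u)\,\big\langle\cos uy\,\log(1+g)\big\rangle=-\tfrac12\varepsilon^2u\,\hat f'(u)\hat f(u)+O(\varepsilon^3).$$

Letting $\varepsilon\to0$, we find that $-\hat f'(u)/(u\hat f(u))\ge c$ whenever $\hat f'(u)<0$. This happens for arbitrarily large $u$, since $\hat f$ is positive and tends to zero.

But the Lévy measure $\nu$ of $\xi$ has a finite second moment, and there is no Gaussian term. Therefore

$$-\frac{\hat f'(u)}{u\hat f(u)}=\int s^2\,\frac{\sin us}{us}\,\nu(ds)\to0\qquad(u\to\infty),$$

which is a contradiction. □

### 5.1 Relation with earlier work

The objectives of [SDME21, BSD+24, LME24] are canonical objectives in our sense. Part (i) of Theorem 1 is a direct consequence of the identities behind them, and the contribution here is the converse. Kingma and Gao [KG23] express reweighted squared-error objectives as combinations of likelihood bounds for noisy data. Theorem 1 determines when such objectives control the clean distribution. Our proof uses the sharp threshold in the extrinsic information of good codes, which is familiar in coding theory [PSS07, MMRU09].

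It is classical that only Bregman losses are minimized by the mean [Sav71, BGW05]. This shows that a denoiser trained with another loss cannot simply be substituted into the usual sampler. It leaves open whether the distribution can be recovered from that denoiser in some other way, and there are positive results in this direction. A linear posterior median forces a Gaussian prior [BDLP23], and it does so stably [BD25]. For non-Gaussian noise, the score can be recovered from the full posterior [Leb25]. Theorems 3 to 5 limit every method of recovery from the corresponding point denoisers.

Finally, score matching without noise is insensitive to the weights of separated modes [WK20, KHR23], and adding noise at many levels is the standard remedy [QR23]. Theorem 4 shows that the remedy depends on the loss. With an opaque loss, this insensitivity can persist at all noise levels at once.

## 6 Conclusion

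We have characterized the coordinatewise objectives that control the learned distribution uniformly in the dimension. They are exactly those that contain a fixed multiple of the derivative of the KL divergence at almost every noise level. In the Gaussian scale space, score matching is thus the smallest such bound on the KL divergence and the only exact one. Non-quadratic convex losses lose the guarantee, as does posterior mean matching under the standard non-Gaussian noises.

Several questions remain open. First, Theorem 4 does not cover losses such as $u^4$. For these we rule out a dimension-free bound, but not a polynomial one. Second, Theorem 5 does not cover noise with both a Gaussian and a jump component. Finally, the examples in Theorem 1 are mixtures with exponentially many components, while those in Theorem 4 are product distributions. It would be useful to know for which structured model classes condition (3) can be relaxed.

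## Appendix

*Proof.* [Lemma 1] The ratio $r=p_t/q_t$ lies between the extreme values of $p/q$. On the corresponding cone, the function $(u,v)\mapsto u\log(u/v)$ is Lipschitz, and it is differentiable away from the origin. Where the densities vanish, their derivatives vanish almost everywhere. Since $\int\dot p_t=0$,

$$-\frac d{dt}D_{KL}(p_t\|q_t)=\int\big(\dot q_t\,r-\dot p_t\log r\big).\tag{11}$$

By the product rule, $\dot p_t$ and $\dot q_t$ are sums of $d$ terms, in each of which one kernel is differentiated. Consider the $i$th term. Fix $\vec y^{\setminus i}$, and put $P=p^{i,t}$ and $Q=q^{i,t}$. Then $r$ is $P_t(y_i)/Q_t(y_i)$ times a function of $\vec y^{\setminus i}$. The logarithm of that function drops out, because $\int\dot k_t(x,\cdot)=0$. The $i$th term of (11) is therefore $E_p\,\kappa_t(p^{i,t},q^{i,t})$.

By the last condition of Definition 1, $\vec x$ can be recovered from $\vec y$ with vanishing error as $t\to0$. Data processing then gives $D_{KL}(p_t\|q_t)\to D_{KL}(p\|q)$. As $t\to\infty$, the total variation distance tends to zero while $r$ stays bounded, so $D_{KL}(p_t\|q_t)\to0$. The derivative (11) is locally bounded, and integrating it gives the identity.

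Finally, fix $U\in\Delta_A$. Then $\kappa_t$ is the regret of the loss

$$\lambda(x,Q)=\frac d{dt}\int k_t(x,\cdot)\log\frac{Q_t}{U_t}=\int\Big[\dot k_t(x,\cdot)\log\frac{Q_t}{U_t}+k_t(x,\cdot)\Big(\frac{\dot Q_t}{Q_t}-\frac{\dot U_t}{U_t}\Big)\Big].$$

This is continuous in $Q$ by dominated convergence. A convex function with a continuous selection of subgradients is differentiable. □

*Proof.* [Lemma 2] Suppose that no such pair and interval exist. Lebesgue differentiation of the finite measure $j\,dm$ then gives $w(t)j(t)\ge-cI'(t)$ almost everywhere, for each pair $P^0,P^1$.

Fix $A$, and fix a level $t$ at which this holds for all pairs with rational entries. Let $G$ and $G^\kappa$ be the convex functions associated with $\rho_t$ and $\kappa_t$. By (2), the function $F=w(t)G-cG^\kappa$ is midpoint convex on rational points. It is continuous, so it is convex.

Write $G'(Q;\cdot)$ for the one-sided directional derivative. It dominates the slope of every supporting affine function, so

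$$\rho_t(P,Q)\ge G(P)-G(Q)-G'(Q;P-Q).$$

For $\kappa_t$ the same relation holds with equality, by Lemma 1. Hence

$$w(t)\rho_t(P,Q)-c\,\kappa_t(P,Q)\ge F(P)-F(Q)-F'(Q;P-Q)\ge0 .$$

So (3) holds with $c$, which contradicts $c>c_*$. □

*Proof.* [Lemma 3] On the observed coordinates, let $L_u$ be the density of component $u$ relative to $\bar P_t^{\otimes n}$. Then $\omega_u=L_u/\sum_vL_v$. By symmetry, $\eta=E\,\omega_1$ when $\vec y$ comes from component $1$.

In that case $\log L_1$ is a sum of $n$ independent terms with mean $I(t)$. They are bounded in absolute value by $\max_{x,z}|\log(P^z(x)/\bar P(x))|$, uniformly in $t$. By Hoeffding's inequality, a deviation of $n\delta/2$ in a given direction has probability at most $e^{-\gamma n}$. We may assume $\gamma\le\delta/2$.

For $u\ne1$, we have $E[L_u\,|\,\vec y,\vec z^{\,1}]=1$. Jensen's inequality gives $\eta\ge E[L_1/(L_1+M)]$, which proves the first claim.

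For the second, let $\Lambda=e^{n(I(t)+\delta/2)}$. Let $E_0$ denote expectation when $\vec y\sim\bar P_t^{\otimes n}$ is independent of the code. Then

$$\eta\le\Pr(L_1>\Lambda)+E_0\,\frac1M\sum_uL_u\,\omega_u\mathbf 1\{L_u\le\Lambda\}\le e^{-\gamma n}+\frac\Lambda M.\qquad\square$$

*Proof.* [Lemma 4] Put $\theta=y/t$ and $s=1/t$. The posterior is the prior reweighted by $e^{\theta x-sx^2/2}$. For data in a finite set, $E(|\theta|+s)^n=O(t^{-n/2})$, and $\Pr(|\theta|>\delta)$ is exponentially small in $t$ for each $\delta>0$.

Suppose first that $\ell$ is not differentiable at $u_0$. Define $\psi(u_0)$ to be an interior point of the subdifferential there. Let $A$ consist of $u_0$ and two points where $\psi$ has opposite signs, and choose $P^0\in\Delta_A$ with $\sum_xP^0(x)\psi(x)=0$. For every law near $P^0$, the unique optimal estimate is $0$.

Choose $P^1$ in this neighborhood with a different mean. Both Bayes rules equal $0$ whenever $|\theta|+s$ is small. This gives the exponential bound.

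Now suppose that $\ell$ is differentiable and opaque, and let $n=2k$. Outside the exceptional finite set, the function $x$ is not in the span of $1$ and the functions $x^r\psi^{(j)}(x)$ with $r\le2n$ and $j\le n$. So some finitely supported $\sigma$ annihilates all of these but not $x$.

Let $A$ avoid the exceptional set. Let it contain the support of $\sigma$, points where $\psi$ has each sign, and a point where $\psi'>0$. Choose $\bar P\in\Delta_A$ with $\sum_x\bar P(x)\psi(x)=0$, and let $P^0,P^1=\bar P\mp\varepsilon\sigma$. Define

$$F_z(a,\theta,s)=\sum_xP^z(x)\,\psi(x-a)\,e^{\theta x-sx^2/2}.$$

At the origin, $F_0=0$ and $\partial_aF_0<0$. By the implicit function theorem, the Bayes estimate $a$ for $P^0$ satisfies $F_0(a,\theta,s)=0$ and $|a|=O(|\theta|+s)$ for small $(\theta,s)$.

By the choice of $\sigma$, all derivatives of $F_1-F_0$ of order at most $n$ vanish at the origin. Hence $F_1(a,\theta,s)=O((|\theta|+s)^n)$.

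Up to sign and a normalizing factor near $1$, $F_1$ is the derivative in $a$ of the convex posterior risk under $P^1$. Since Bayes estimates are bounded, the excess posterior risk of $a$ is $O((|\theta|+s)^n)$. Away from the origin the same bound holds because the excess risk is bounded. Taking expectations gives $\rho_t(P^1,P^0)=O(t^{-k})$. □
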